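# Robust Online Classification from Quantum Labels: The Price of Pairwise Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Grama and Szpankowski showed that online classification from noisy labels reduces to pairs of hypotheses. If every pair in a class of size $K$ can be handled with $C$ mistakes, then the whole class can be handled with $O(C\log K+\log(1/\delta))$ mistakes, with probability $1-\delta$. Their predictor gives every pairwise tester its own copy of each label. We ask what this reduction costs when the labels are quantum states, which cannot be copied. The answer is $\tilde\Theta(C\min\{K,\log^{3/2}K/\sqrt\delta\})$. The upper bound allows arbitrary entanglement between labels and does not depend on their dimension or on the horizon. The lower bound holds for pure product labels and testers that never fail. We then show that the price disappears for set-valued noise kernels with a Bures gap $\gamma$, where the expected risk is at most $29\log K/\gamma$.

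**Keywords:** Online classification, noisy label, pairwise testing, quantum label, weak measurement

## 1 Introduction

When a label is obtained from a physical experiment, the learner receives a quantum system and must decide how and when to measure it. A batch learner can postpone this decision until all the data have arrived. An online learner has to keep predicting, and each measurement made for a prediction may damage evidence that is needed later.

This paper studies that conflict in the robust online classification framework of Wu, Grama and Szpankowski (2023). Features are adversarial, labels are seen only through noise, and mistakes are counted against the *true* labels. The main tool of that work is the following reduction.

**Example 1 (Wu et al., 2023, Section 4).** Let $\mathcal H$ be a class of size $K$, and let the noisy labels be classical. Suppose that every pair of hypotheses has a predictor, called its *tester*, which makes at most $C(\delta)$ mistakes with probability $1-\delta$ whenever one of the two is true. Run all the testers, discard each hypothesis that one of its testers contradicts too often, and follow a random survivor. With probability $1-\delta$, the number of mistakes is
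$$O\big(C(\delta/2K)\log K+\log(1/\delta)\big).\tag{1}$$

The proof of (1) uses nothing about how the features or the noise are generated. It does assume that all the testers can read the same label. For quantum labels this raises two questions: (i) does pairwise testability still imply learnability, and at what price? (ii) if there is a price, must it also be paid for the well-separated kernels that motivated the reduction? We answer both.

### 1.1 Results and Techniques

Our first result is a reduction that makes no copies.

**Theorem 1 (Informal).** *Suppose that the labels are quantum and that every pair of hypotheses can be handled with $C\ge1$ mistakes, except with probability $\mathrm{poly}(\delta/K)$. Then, with probability $1-\delta$, the class can be handled with*
$$O\Big(C\min\Big\{K,\ \frac{\log^{3/2}(3K/\delta)}{\sqrt\delta}\Big\}\Big)$$
*mistakes.*

The testers cannot be run together, but we show that they determine a measurement of any *one* slowly varying function of the true hypothesis. We measure such functions very weakly. This produces rare alarms, which train a classical weighted majority predictor. The damage to the stored labels is proportional to the expected number of alarms, however many rounds there are.

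The exponent $3/2$ and the factor $1/\sqrt\delta$ are both necessary.

**Theorem 2 (Informal).** *Theorem 1 is optimal up to a factor $O(\log^{3/2}(\delta^{-1}\log K))$, even when the testers never fail. With such testers, the expected number of mistakes can be $\Omega(CK)$.*

By (1), the expected number of mistakes under the same assumption is $O(C\log K)$ for classical labels. The gap between the two settings is therefore exponential.

In the construction behind Theorem 2, damaged evidence is never replaced. A well-separated kernel supplies fresh evidence at every disagreement, and this is enough to remove the loss.

**Theorem 3 (Informal).** *Suppose that each label is chosen adversarially from a convex set of states determined by the feature and the true label. If the sets of different labels are at squared Bures distance at least $\gamma$, then the expected minimax risk is at most $29\log K/\gamma$.*

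This order is optimal. The proof uses a new inequality that bounds the error of the pretty good measurement on the old labels by the information carried by the next label (Lemma 12).

### 1.2 Related Work

Reductions to pairs are well studied in one-shot quantum hypothesis testing (Barnum and Knill, 2002). Cheng and Liu (2026) and Lee and Lami (2026) bound the optimal error by four times the sum of the binary errors. These bounds concern a single measurement and are useful when all pairs are distinguishable. Our learner must act while many pairs are not yet distinguishable. Chung and Lin (2018) identified chains of nearby states as the obstacle in batch learning from quantum labels, and handled them by cuts with a margin; see also Bădescu and O'Donnell (2021) and Fanizza et al. (2022). In online learning of quantum states (Aaronson et al., 2018) the feedback is classical.

Our reduction follows the link between gentle measurement and differential privacy developed by Aaronson and Rothblum (2019). Their passage from privacy to gentleness concerns product states, which we do not assume. The exponent $3/2$ also appears in upper bounds for private prediction from experts (Asi et al., 2023). The classical part of our predictor combines weighted majority (Littlestone and Warmuth, 1994) with subsampling, as in label efficient prediction (Cesa-Bianchi et al., 2005). Our lower bound is an information–disturbance argument (Fuchs and Peres, 1996). It encodes a bit in the phase between neighboring positions, as in Inoue et al. (2002).

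For classical well-separated kernels, Wu et al. (2023) proved an upper bound $O(\log^2K/\gamma)$ and a lower bound $\Omega(\log K/\gamma)$. Appel and Kosoy (2025) have since studied classical online Hellinger estimation with convex sets of distributions, and we claim Theorem 3 as new only for quantum labels. Its proof uses entropy telescoping as in Yang and Barron (1999), and a minimax argument as in Harrow and Winter (2012). Grewal et al. (2026) use an entropy argument in their work on pretty good shadow tomography. Lemma 12 is related to the recoverability bound of Fawzi and Renner (2015), and it borrows the idea of complex interpolation from Wilde (2015).

## 2 Problem Formulation and Preliminaries

Let $\mathcal X$ be a feature space, $\mathcal Y$ a finite label set, and $\mathcal H\subset\mathcal Y^{\mathcal X}$ a class of size $K\ge2$. Logarithms are natural and all quantum registers are finite dimensional. A *state* is a positive semidefinite operator of trace one. An *effect* is an operator $0\preceq E\preceq\mathbb I$, and a *measurement* is a family of effects summing to $\mathbb I$. Operators on some of the registers are extended to the others by the identity.

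The noisy labels are registers $Z_1,\dots,Z_T$. A *source* is a finitely supported distribution over pairs $(x^T,\rho)$, where $x^T\in\mathcal X^T$ and $\rho$ is a state of $Z_1\cdots Z_T$. A *noise model* $\mathcal N$ assigns a set $\mathcal N_h$ of sources to each $h\in\mathcal H$. The game is as follows.

1. Nature chooses $h\in\mathcal H$ and a source in $\mathcal N_h$, and draws $(x^T,\rho)$.
2. At time $t$ the learner sees $x_t$, operates on the registers it holds, and predicts $\hat y_t$.
3. The learner then receives $Z_t$.

As in Wu et al. (2023), the source does not react to the predictions. Classical labels correspond to diagonal states.

A learner determines effects $L(\hat y^t\mid x^t)$ on $Z_{<t}=Z_1\cdots Z_{t-1}$, which give the probabilities of its predictions. They satisfy $L(\emptyset)=1$ and
$$\sum_{\hat y_t}L(\hat y^t\mid x^t)=L(\hat y^{t-1}\mid x^{t-1}).\tag{2}$$
Conversely, every such family is realized by the Kraus operators $L(\hat y^t\mid x^t)^{1/2}L(\hat y^{t-1}\mid x^{t-1})^{-1/2}$, with inverses taken on supports.

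**Definition 4.** The *expected minimax risk* $\tilde r_T(\mathcal H,\mathcal N)$ is the least worst-case expectation of the number of mistakes $\sum_t1\{\hat y_t\ne h(x_t)\}$. The *high probability minimax risk* $B^\delta(\mathcal H,\mathcal N)$ is the least $B$ for which some learner makes more than $B$ mistakes with probability at most $\delta$, whatever Nature chooses.

**Definition 5.** The problem is *$(C,\delta)$-pairwise testable* if $B^\delta(\{a,b\},\mathcal N)\le C$ for all distinct $a,b\in\mathcal H$.

The fidelity of two states is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Their squared Bures distance is $H^2(\rho,\sigma)=2-2F(\rho,\sigma)$, which is the squared Hellinger distance when the states are diagonal. The distance between two sets is the infimum over their members. For $\tau\succeq0$ on $R\otimes Z$, the *conditional states* of $Z$ are the normalizations of the nonzero operators $\operatorname{tr}_R[E\tau]$, where $E$ is an effect on $R$.

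**Definition 6.** A *kernel* $\mathcal K$ assigns a nonempty closed convex set of states $\mathcal Q^x_y$ to each $(x,y)$. It defines the following noise model. A source is allowed for $h$ if, for every $t$ and $x^t$, all conditional states of $Z_t$ in $\mathbb E[\rho_{Z_1\cdots Z_t}\mid x^t]$ lie in $\mathcal Q^{x_t}_{h(x_t)}$. The kernel has *gap* $\gamma>0$ if $H^2(\mathcal Q^x_y,\mathcal Q^x_{y'})\ge\gamma$ for all $x$ and all $y\ne y'$.

For diagonal states, this is the constraint on conditional marginals used by Wu et al. (2023).

**Standard facts.** We use the following results.

- *Monotonicity.* If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$.
- *Naimark dilation.* Every measurement $(M_b)$ can be written as $M_b=\langle0|P_b|0\rangle$, where $(P_b)$ is a projective measurement on the system and an ancilla.
- *Fidelity* (Fuchs and Caves, 1995). For positive definite states $\rho,\sigma$, some orthonormal basis satisfies $\sum_j\sqrt{\rho_{jj}\sigma_{jj}}=F(\rho,\sigma)$.
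- *Entropy.* The von Neumann entropy $S$ is concave, and mutual information $I$ satisfies data processing. For a random $h\in\mathcal H$ and any register $R$, we have $0\le S(h\mid R)\le\log K$.
- *Minimax* (Fan, 1953). If $U$ is compact and convex, $V$ is convex, and $G$ is affine in each argument and continuous in the first, then $\min_U\sup_VG=\sup_V\min_UG$.

## 3 Reduction to Pairwise Testing without Copies

**Theorem 7.** *Let $\delta\in(0,1)$, let $C\ge1$ be an integer, and put $\delta_0=(\delta/16K)^{16}$. If $(\mathcal H,\mathcal N)$ is $(C,\delta_0)$-pairwise testable, then*
$$B^\delta(\mathcal H,\mathcal N)\le C\min\Big\{16K,\ \frac{650\log^{3/2}(3K/\delta)}{\sqrt\delta}\Big\}.$$

Throughout this section we set
$$m=18\log\frac{3K}{\delta},\qquad \eta=\frac1{8C}\sqrt{\frac\delta m},\qquad \kappa=\frac{\delta^2}{1024K^3m^2}.$$

### 3.1 From Testers to Measurements

Let $d_t(a,b)$ be the number of rounds $s\le t$ with $a(x_s)\ne b(x_s)$. At time $t$, call $a$ and $b$ *far* if $d_{t-1}(a,b)>2C$, and *near* otherwise.

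For a far pair, consider the event that its tester agrees with $a$ in at least $C+1$ of their first $2C+1$ rounds of disagreement. Let $D_{ab}$ be the effect of this event. It acts on $Z_{<t}$ and is determined by the features seen so far. The events for $a$ and $b$ are disjoint, so $D_{ab}+D_{ba}\preceq\mathbb I$. Define
$$E_a=\sum_{b\text{ far from }a}(\mathbb I-D_{ab}).$$

Suppose that $a$ is true. Then $\mathbb I-D_{ab}$ describes an event on which the tester makes more than $C$ mistakes. The operator $E_a$ increases with $t$, and the final value of $\operatorname{tr}\rho E_a$ has expectation at most $K\delta_0$. Since $m\le20K/\delta$, we have $K\delta_0/\kappa^3\le\delta/4$. By Markov's inequality, with probability at least $1-\delta/4$ over $(x^T,\rho)$,
$$\operatorname{tr}\rho E_a\le\kappa^3\quad\text{at all times.}\tag{3}$$

Our learner never runs the testers. It uses their effects only through the next lemma.

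**Lemma 8.** *Fix a time, a nonempty set $\mathcal A\subset\mathcal H$, and a function $f:\mathcal A\to\mathbb R$. Let $f_-(a)$ be the minimum of $f$ over the members of $\mathcal A$ near $a$. There is a measurement $(M_b)_{b\in\mathcal A}$ such that, for every $a\in\mathcal A$,*
$$\sum_{b:\,f(b)\notin[f_-(a),f(a)]}M_b\preceq2K(\kappa\mathbb I+\kappa^{-2}E_a).$$
*In particular, under (3) these outcomes have probability at most $4K\kappa$ in the state $\rho$.*

*Proof.* Let $\Pi_b$ be the spectral projector of $E_b$ for the interval $[0,\kappa^2]$. Suppose that $b$ is far from $a$. Then $D_{ab}\preceq E_b$, so
$$\|\Pi_bD_{ab}\|^2\le\|\Pi_bD_{ab}\Pi_b\|\le\kappa^2.$$
Also $(\mathbb I-D_{ab})^2\preceq E_a$. Writing $\Pi_bv=\Pi_bD_{ab}v+\Pi_b(\mathbb I-D_{ab})v$ for an arbitrary vector $v$ gives
$$\Pi_b\preceq2\kappa^2\mathbb I+2E_a.\tag{4}$$

List $\mathcal A$ as $b_1,\dots,b_n$ in nondecreasing order of $f$, and put $\Sigma_i=\Pi_{b_1}+\dots+\Pi_{b_i}$. Define
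$$N_i=\mathbb I-\kappa(\Sigma_i+\kappa\mathbb I)^{-1}\quad(0\le i<n),\qquad N_n=\mathbb I.$$
These operators increase from $0$ to $\mathbb I$, so $M_{b_i}=N_i-N_{i-1}$ is a measurement.

Let $a=b_i$. The outcomes with $f(b)>f(a)$ have total effect at most
$$\mathbb I-N_i\preceq\kappa(\Pi_a+\kappa\mathbb I)^{-1}\preceq\kappa\mathbb I+(\mathbb I-\Pi_a)\preceq\kappa\mathbb I+\kappa^{-2}E_a.$$
The outcomes with $f(b)<f_-(a)$ form an initial segment $b_1,\dots,b_j$ with $j<i$, and all of them are far from $a$. By (4), their total effect is
$$N_j\preceq\Sigma_j/\kappa\preceq2(K-1)(\kappa\mathbb I+\kappa^{-1}E_a).$$
Adding the two bounds proves the lemma. ∎

### 3.2 The Predictor

For $b\in\mathcal H$, let $g^b_t$ be the distribution on $\mathcal H$ given by
$$g^b_t(c)\propto(1-\eta)^{d_{t-1}(b,c)}.$$
An exponential weights predictor would hold this distribution after seeing the noiseless labels of $b$. It changes slowly with $b$, which makes it safe to measure.

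> **Algorithm 1: Predictor via Weak Queries**
>
> Set the weight $w(b)=1$ and the load $\Lambda(b)=0$ for all $b\in\mathcal H$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and predict a label $\hat y_t$ of largest total weight.
> 2. If $\hat y_t$ has at least a third of the weight, set $Y_1=Y_2=\{\hat y_t\}$. Otherwise, greedily split $\mathcal Y$ into sets $Y_1,Y_2$ that each have at least a third of the weight.
> 3. For $Y=Y_1$ and then $Y=Y_2$, make the following *query*.
>    - For each $b$, put $p(b)=\eta\,g^b_t\{c:c(x_t)\notin Y\}$ and add $p(b)$ to $\Lambda(b)$. Let $\mathcal A=\{b:\Lambda(b)\le m\}$.
>    - If $\mathcal A$ is empty, the outcome is $0$. Otherwise, apply Lemma 8 to $p$ on $\mathcal A$, and dilate the measurement to projectors $(P_b)$ using a fresh ancilla. Put $\Theta=\sum_{b\in\mathcal A}\arcsin\sqrt{p(b)}\,P_b$. Measure with Kraus operators $\cos\Theta$ (outcome $0$) and $\sin\Theta$ (outcome $1$).
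>    - On outcome $1$, halve $w(b)$ for every $b$ with $b(x_t)\in Y$.
> 4. Receive and store $Z_t$.

All classical variables of the algorithm are functions of the features and the outcomes. In the *ideal run* for $a$, each query returns $1$ with probability $p(a)$ and no register is touched.

**Lemma 9.** *Fix $x^T$ and the true hypothesis $a$, and let $\Lambda$ be the final load of $a$.*

1. *For every sequence of outcomes, there are at most $(\Lambda+\log K)/\eta$ mistakes.*
2. *In the ideal run, $\Pr[\Lambda>m]\le\delta/16$.*

*Proof.* Let $\epsilon_t=g^a_t\{c:c(x_t)\ne a(x_t)\}$. The sum $\sum_c(1-\eta)^{d_t(a,c)}$ starts at $K$, is multiplied by $1-\eta\epsilon_t$ in round $t$, and never falls below $1$. Hence $\eta\sum_t\epsilon_t\le\log K$.

We always have $Y_1\cap Y_2\subset\{\hat y_t\}$. In a round with a mistake, one of the queries therefore has $a(x_t)\notin Y$, and this query has $p(a)\ge\eta(1-\epsilon_t)$. Summing over the mistakes proves part 1.

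Call a query *false* if $a(x_t)\in Y$. A false query has $p(a)\le\eta\epsilon_t$, so the load $\Lambda'$ due to false queries is at most $2\log K$.

Let $X=\sum_bw(b)/w(a)\ge1$. Outcome $1$ multiplies $X$ by at most $5/3$ at a false query, and by at most $5/6$ at any other query. Thus, with the running loads, $X\exp(\Lambda/6-5\Lambda'/6)$ is a supermartingale in the ideal run. It starts at $K$, so $\mathbb Ee^{\Lambda/6}\le K^3$. Markov's inequality gives $\Pr[\Lambda>m]\le\delta^3/27$. ∎

### 3.3 Proof of Theorem 7

Let $a$ be true, and fix $(x^T,\rho)$ satisfying (3). Let $\psi$ be a purification of $\rho$, tensored with all the ancillas in the state $|0\rangle$.

**The second bound.** We compare the real and ideal runs of Algorithm 1. Stop both just before the first measurement at which $a\notin\mathcal A$. Such an early stop occurs exactly when $\Lambda>m$.

For a string $o$ of outcomes, let $\Psi_o$ be the unnormalized vector of the real run, and put $\Xi_o=\sqrt{\Pr_{\rm ideal}[o]}\,\psi$. We follow the *overlap* $\sum_o\operatorname{Re}\langle\Psi_o,\Xi_o\rangle$, where the sum is over the current strings, including stopped ones. It starts at $1$.

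Consider a query made after $o$, and put $\vartheta=\arcsin\sqrt{p(a)}$. Then
$$\langle\Psi_{o0},\Xi_{o0}\rangle+\langle\Psi_{o1},\Xi_{o1}\rangle=\langle\Psi_o,\cos(\Theta-\vartheta\mathbb I)\,\Xi_o\rangle.$$
So this query lowers the overlap by at most
$$\|\Psi_o\|\,\|\Xi_o\|\,c(o),\qquad\text{where } c(o)=\big\|(\mathbb I-\cos(\Theta-\vartheta\mathbb I))\psi\big\|.\tag{5}$$
The quantity $c(o)$ is evaluated on the *undisturbed* vector $\psi$, to which Lemma 8 applies.

On the range of $P_b$, the operator $\mathbb I-\cos(\Theta-\vartheta\mathbb I)$ acts as the scalar
$$\tfrac12\big(\sqrt{p(a)}-\sqrt{p(b)}\big)^2+\tfrac12\big(\sqrt{1-p(a)}-\sqrt{1-p(b)}\big)^2\le\big(\sqrt{p(a)}-\sqrt{p(b)}\big)^2,$$
where we used $p\le1/2$.

If $b$ is near $a$, then $|d_{t-1}(b,c)-d_{t-1}(a,c)|\le2C$ for every $c$. Hence $g^b_t\ge(1-\eta)^{4C}g^a_t$, and so $\sqrt{p_-(a)}\ge(1-2C\eta)\sqrt{p(a)}$. The scalar above is therefore at most $4C^2\eta^2p(a)$ whenever $p(b)\in[p_-(a),p(a)]$. For all other $b$ it is at most $\max_{\mathcal A}p$. Lemma 8 now gives
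$$c(o)\le4C^2\eta^2p(a)+2\sqrt{K\kappa}\,\max_{b\in\mathcal A}p(b).$$
Each hypothesis collects load at most $m$ while it belongs to $\mathcal A$. Along every stopped path, the values $c(o)$ thus sum to at most
$$4C^2\eta^2m+2\sqrt{K\kappa}\,Km=\delta/8.$$

We have $\|\Psi_o\|\|\Xi_o\|\le\frac12(\Pr_{\rm real}[o]+\Pr_{\rm ideal}[o])$. Summing (5) over all strings shows that the final overlap is at least $1-\delta/8$. Over the final strings, it follows that
$$\sum_o\Big(\sqrt{\Pr\nolimits_{\rm real}[o]}-\sqrt{\Pr\nolimits_{\rm ideal}[o]}\Big)^2\le\sum_o\|\Psi_o-\Xi_o\|^2\le\delta/4.$$
By the triangle inequality and Lemma 9,
$$\sqrt{\Pr\nolimits_{\rm real}[\Lambda>m]}\le\sqrt{\delta/16}+\sqrt{\delta/4}=\tfrac34\sqrt\delta.$$
Including the failure of (3), the total failure probability is at most $9\delta/16+\delta/4<\delta$. Outside this event, the number of mistakes is at most
$$\frac{m+\log K}{\eta}\le\frac{650\,C\log^{3/2}(3K/\delta)}{\sqrt\delta}.$$

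**The first bound.** Here we use a simpler learner. It keeps a set $\mathcal A$, initially $\mathcal H$, and predicts by plurality over $\mathcal A$. Before each prediction it forms the graph of near pairs in $\mathcal A$. If this graph is disconnected, it applies Lemma 8 to a function that numbers the components. It then measures the component projectively, using a dilation, and replaces $\mathcal A$ by the result.

Along the branch that always keeps $a$, there are fewer than $K$ projectors, and each moves $\psi$ by at most $2\sqrt{K\kappa}$. By telescoping, their product moves $\psi$ by at most $2K\sqrt{K\kappa}\le\delta/16$. This branch therefore has probability at least $1-\delta/8$.

On this branch, consider the rounds with $n/2<|\mathcal A|\le n$. Connectedness gives $d_t(a,b)\le2Cn$ for all $b\in\mathcal A$. At each mistake, more than $n/4$ members of $\mathcal A$ disagree with $a$. So these rounds contain at most $8Cn$ mistakes. Summing over $n=K,K/2,\dots$ gives $16CK$. ∎

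## 4 A Nearly Matching Lower Bound

**Theorem 10.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, let $C\ge1$ be an integer, let $0<\delta\le1/4$, and put*
$$k=\max\Big\{1,\Big\lfloor\frac{2\log K}{\log(\delta^{-1}\log K)}\Big\rfloor\Big\}.$$
*Then some $(C,0)$-pairwise testable problem with binary labels and $|\mathcal H|\le K$ has*
$$B^\delta(\mathcal H,\mathcal N)\ge c\,C\min\{K,\ k^{3/2}/\sqrt\delta\}.$$
*Moreover, some such problem has $\tilde r_T(\mathcal H,\mathcal N)\ge c\,CK$. In both problems the features are fixed, and each hypothesis has a single source, which is a pure product state.*

For $\delta\le K^{-2}$ this matches Theorem 7 up to a constant. For larger $\delta$ the ratio of the two bounds is $O(\log^{3/2}(\delta^{-1}\log K))$.

*Proof.* **Construction.** Let $n$ be a positive multiple of $4$, and for now let $k\ge1$ be arbitrary. A hypothesis is a list of $k$ pairs $(u,s)\in[n]\times\{0,1\}$, so there are $(2n)^k$ hypotheses. The features are $x_t=t$, and each register is $\mathbb C^{n+1}$. The game has one *stage* for each pair $(u,s)$, consisting of four parts.

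1. There is one round with true label $0$. Its register is in the state
$$\phi_{u,s}=\big(|u\rangle+(-1)^s|u+1\rangle\big)/\sqrt2.$$
2. For each $i\in[n-1]$, there are $C$ rounds with true label $1\{u\le i\}$.
3. There is one round with true label $0$. Its register is in the state $|u\rangle$.
4. There are $Ckn^3$ rounds with true label $s$.

The registers in parts 2 and 4 are in the fixed state $|1\rangle$.

Take two hypotheses, and consider the first stage in which their pairs $(u,s)$ and $(u',s')$ differ. If $|u-u'|\ne1$, their states in part 1 are orthogonal, and a tester identifies the truth without a mistake. If $|u-u'|=1$, they disagree in only $C$ rounds of part 2, and part 3 identifies the truth. Hence the problem is $(C,0)$-pairwise testable.

**One stage.** Draw the hypothesis uniformly. Call a stage *cheap* if the learner makes fewer than $Cn/8$ mistakes in part 2. Call it *lost* if the majority of the predictions in part 4 is not $s$, with ties resolved as $0$. A lost stage costs at least $Ckn^3/2$ mistakes.

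Condition on the pairs and predictions of the earlier stages, and let $\varepsilon$ be the probability that the present stage is lost. We claim that
$$\Pr[\text{cheap}]\le\tfrac14+2n\sqrt\varepsilon\le\tfrac38+8n^2\varepsilon.\tag{6}$$

At the start of the stage, the learner's memory is independent of $(u,s)$. So the string $o$ of predictions in part 2 is the outcome of a measurement $(G_o)$ on the register of part 1, and this measurement does not depend on $(u,s)$. Given $u$, the later majority vote splits $G_o$ into effects $G^0_{o,u}+G^1_{o,u}$. Put
$$e_u(o)=\langle u|G_o|u\rangle,\qquad \varepsilon_{o,u}=\sum_s\langle\phi_{u,s},G^{1-s}_{o,u}\phi_{u,s}\rangle.$$
Each $e_u$ is a probability distribution, and $\sum_{o,u}\varepsilon_{o,u}=2n\varepsilon$. Direct calculation gives
$$\operatorname{Re}\langle\phi_{u,0},G_o\phi_{u,1}\rangle=\tfrac12\big(e_u(o)-e_{u+1}(o)\big),\qquad \sum_s\langle\phi_{u,s},G_o\phi_{u,s}\rangle=e_u(o)+e_{u+1}(o).$$
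Apply the Cauchy–Schwarz inequality to each of $G^0_{o,u}$ and $G^1_{o,u}$, and then to the sum of the two terms. This gives
$$\tfrac12|e_u(o)-e_{u+1}(o)|\le\sqrt{\varepsilon_{o,u}\big(e_u(o)+e_{u+1}(o)\big)}.$$
Summing over $o$ and $u$, and using Cauchy–Schwarz once more, we get
$$V:=\sum_{u=1}^n\mathsf{TV}(e_u,e_{u+1})\le\sqrt{2n\varepsilon\cdot2n}=2n\sqrt\varepsilon.$$

Given $u$, the string $o$ has law $(e_u+e_{u+1})/2$, which is within total variation $V$ of $e_1$. If the same string is cheap for both $u$ and $u'$, then $|u-u'|<n/4$. So each string is cheap for at most $n/4$ values of $u$. Hence $\Pr[\text{cheap}]\le1/4+V$, which proves (6).

**All stages.** Let $W$ count the cheap stages that are not preceded by a lost stage. Summing (6) over the stages gives
$$\mathbb EW\le\tfrac38k+8n^2\Pr[\text{some stage is lost}].$$
Assume $\delta\le k/(64n^2)$, and suppose that the learner makes fewer than $Ckn/32$ mistakes with probability at least $1-\delta$. On that event no stage is lost and $W\ge3k/4$. Therefore
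$$\tfrac9{16}k\le\mathbb EW\le\tfrac38k+8n^2\delta\le\tfrac12k,$$
which is impossible. Thus $B^\delta\ge Ckn/32$.

Now take $k$ as in the statement, put $\Gamma=\delta^{-1}\log K$, and set
$$n=4\big\lfloor\min\{K/8,\ \sqrt{k/\delta}/32\}\big\rfloor.$$
Since $k/\delta\ge\Gamma/\log\Gamma$, we have $n\ge4$ for large $K$. We also have $\delta\le k/(64n^2)$. If $k=1$, then $(2n)^k\le K$ directly. Otherwise $k\le2\log K/\log\Gamma\le\log K$, so $2n\le\sqrt\Gamma$ and again $(2n)^k\le K$. This proves the first claim.

For the second claim, take $k=1$ and $n=4\lfloor K/8\rfloor$. If $\varepsilon\ge1/(64n^2)$, part 4 costs at least $Cn/128$ in expectation. Otherwise (6) gives $\Pr[\text{cheap}]\le1/2$, and part 2 costs at least $Cn/16$ in expectation. ∎

**Remark.** Declare the true labels in parts 1 and 3 to be $(u,s)$ and $u$. This raises the pairwise bound by at most $2$. The construction then becomes a kernel whose sets are singletons, played on a fixed feature sequence. This kernel has no gap in parts 2 and 4.

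## 5 Tight Bounds for Well-Separated Kernels

**Theorem 11.** *If the kernel $\mathcal K$ has gap $\gamma$, then for every $T$,*
$$\tilde r_T(\mathcal H,\mathcal K)\le\Big(4+\frac{64}{\pi\gamma}\Big)\log K\le\frac{29\log K}{\gamma}.$$

Classical kernels are a special case, so the lower bound of Wu et al. (2023) shows that this order cannot be improved.

An *ensemble* is a family $(\omega_a)_{a\in\mathcal H}$ of positive semidefinite operators whose sum $\omega$ has trace one. It describes a random hypothesis $h$ together with a register. Its *pretty good measurement* is $M_b=\omega^{-1/2}\omega_b\omega^{-1/2}$, completed arbitrarily off the support of $\omega$. If $\hat h$ is the outcome, then
$$J_{ab}:=\Pr[h=a,\hat h=b]=\|\omega_a^{1/2}\omega^{-1/2}\omega_b^{1/2}\|_2^2.$$
This is symmetric in $a$ and $b$, so $h$ and $\hat h$ have the same law.

We need two lemmas, proved in Appendices A and B. The first says that a new label is informative whenever the old labels leave separated hypotheses confused.

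**Lemma 12.** *Let $(\tau_a)$ be an ensemble on $R\otimes Z$. Suppose that all conditional states of $Z$ in $\tau_a$ lie in a nonempty closed convex set $\mathcal Q_a$. Let $\hat h$ be the outcome of the pretty good measurement of $(\operatorname{tr}_Z\tau_a)$. Then*
$$\mathbb E\,H^2(\mathcal Q_h,\mathcal Q_{\hat h})\le\frac8\pi\,I(h;Z\mid R).$$

The second bounds the information destroyed by a weak measurement.

**Lemma 13.** *Consider an ensemble on $R$ and a measurement $(M_b)$ with outcome $\hat h$. Let $O$ be obtained from $\hat h$ through a classical channel $W$. Suppose that $O$ is instead measured directly, with Kraus operators $(\sum_bW(o\mid b)M_b)^{1/2}$, leaving the register $R'$. Then*
$$S(h\mid R'O)\le S(h\mid R)+I(\hat h;O)-I(h;O).$$

*Proof of Theorem 11.* The families of effects satisfying (2) form a convex set, which is compact in the product topology. The risk against each source is affine and continuous on this set. By the minimax theorem, it suffices to give a learner for each finitely supported prior on Nature's choices. Fix such a prior, and put
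$$\lambda=\pi\gamma/16,\qquad\beta^2=\lambda/(1+\lambda).$$

> **Algorithm 2: Predictor via Weak Pretty Good Measurements**
>
> Keep a classical *record* of the features, signs and outcomes so far, and a register $R$ holding the labels received. For $t=1,\dots,T$:
>
> 1. Receive $x_t$, and predict the most probable value of $h(x_t)$ given the record.
> 2. Let $(M_b)$ be the pretty good measurement of the ensemble on $R$, given the record.
> 3. Receive $Z_t$, and draw independent uniform signs $f(y)$ for $y\in\mathcal Y$.
> 4. Measure $O\in\{\pm1\}$ as in Lemma 13, with $W(o\mid b)=\frac12\big(1+o\beta f(b(x_t))\big)$. Add $Z_t$ to $R$.

Condition on the record at step 2. Let $\hat h$ be the outcome that $(M_b)$ would give, and let $h'$ be an independent draw from the posterior. Define the following quantities, each averaged over the record and the signs:
$$v_t=\Pr[h(x_t)\ne h'(x_t)],\qquad q_t=\Pr[h(x_t)\ne\hat h(x_t)],$$
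$$i_t=I(h;Z_t\mid R),\qquad\alpha_t=I(h;O),\qquad\hat\alpha_t=I(\hat h;O).$$
Every distribution $\nu$ satisfies $1-\max_y\nu_y\le1-\sum_y\nu_y^2$. So the probability of a mistake in round $t$ is at most $v_t$.

The earlier operations of the learner act only on $Z_{<t}$. They therefore preserve the constraint of Definition 6 on the conditional states of $Z_t$. Lemma 12 gives $\gamma q_t\le8i_t/\pi$, that is,
$$i_t\ge2\lambda q_t.\tag{7}$$

Suppose that $\mathbb E[O\mid X]=\beta\mu(X)$ with $|\mu|\le1$. Then $I(X;O)=\mathbb E\varphi(\beta\mu)-\varphi(\beta\mathbb E\mu)$, where $\varphi''(z)=1/(1-z^2)$. Hence
$$\frac{\beta^2}2\operatorname{Var}\mu\le I(X;O)\le\frac{\beta^2}{2(1-\beta^2)}\operatorname{Var}\mu.$$
Put $\xi=f(h(x_t))$ and $\hat\xi=f(\hat h(x_t))$, which have the same law. For $X=\hat h$ we have $\mu=\hat\xi$. For $X=h$ we have $\mu=\mathbb E[\hat\xi\mid h]$, and
$$\operatorname{Var}\mu\ge2\operatorname{Cov}(\mu,\xi)-\operatorname{Var}\xi=\operatorname{Var}\xi-\mathbb E(\xi-\hat\xi)^2.$$
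The averages of $\operatorname{Var}\xi$ and $\mathbb E(\xi-\hat\xi)^2$ are $v_t$ and $2q_t$. Thus
$$\alpha_t\ge\frac{\beta^2}2(v_t-2q_t),\qquad \hat\alpha_t\le\frac{\beta^2v_t}{2(1-\beta^2)}\le\alpha_t+\lambda(\alpha_t+q_t).\tag{8}$$

We now follow two entropies, both in $[0,\log K]$. Seeing a feature increases neither of them.

The entropy of $h$ given the record falls by at least $\alpha_t$ in round $t$. Hence $\sum_t\alpha_t\le\log K$.

By Lemma 13, applied to $RZ_t$, the entropy of $h$ given both the record and the register falls by at least $i_t-(\hat\alpha_t-\alpha_t)$. By (7) and (8), this is at least $\lambda(q_t-\alpha_t)$. Hence
$$\sum_tq_t\le(1+1/\lambda)\log K=\beta^{-2}\log K.$$

The first inequality in (8) now gives
$$\sum_tv_t\le2\beta^{-2}\sum_t\alpha_t+2\sum_tq_t\le4\beta^{-2}\log K=\Big(4+\frac{64}{\pi\gamma}\Big)\log K.$$
The last bound in the theorem follows from $\gamma\le2$. ∎

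## 6 Conclusion

Pairwise testability still implies online learnability when labels cannot be copied. The price rises from $C\log K+\log(1/\delta)$ to $\tilde\Theta(C\min\{K,\log^{3/2}K/\sqrt\delta\})$. For kernels with a gap, new labels replace information faster than weak measurements destroy it, and the optimal order $\log K/\gamma$ is attained.

At constant confidence, our bounds for the reduction differ by a factor of order $(\log\log K)^{3/2}$. Theorem 11 holds in expectation, and we do not know whether $O(\log(K/\delta)/\gamma)$ holds with probability $1-\delta$. Our learners store all their labels, and we make no claim about their computational efficiency.

## Appendix A. Proof of Lemma 12

Write $\omega_a=\operatorname{tr}_Z\tau_a$, $\tau=\sum_a\tau_a$ and $\omega=\sum_a\omega_a$. Let $\iota=I(h;Z\mid R)$, and let $F_{ab}$ be the largest fidelity between members of $\mathcal Q_a$ and $\mathcal Q_b$. We must show that
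$$\sum_{a,b}F_{ab}J_{ab}\ge1-4\iota/\pi.\tag{9}$$

We may assume that every $\tau_a$ is positive definite. To see this, add a small multiple of $\mathbb I_R\otimes\rho_a$ to $\tau_a$, with $\rho_a\in\mathcal Q_a$, and renormalize. Then apply a weak depolarizing channel to $Z$ and to the sets $\mathcal Q_a$. The hypothesis is preserved, and $\iota$ and $F_{ab}$ are continuous under this perturbation. So is $J_{ab}$, because it is the squared Frobenius norm of block $(a,b)$ of the square root of the block matrix $[\omega_a^{1/2}\omega_b^{1/2}]_{a,b}$.

Our first step is a strict form of the monotonicity that follows from the concavity theorem of Lieb (1973).

**Lemma 14.** *For every operator $g$ on $R$ and all $a,b$,*
$$\|\tau_a^{1/4}g\,\tau_b^{1/4}\|_2^2\le F_{ab}\,\|\omega_a^{1/4}g\,\omega_b^{1/4}\|_2^2.$$

*Proof.* Equip the operators on $R$ with the inner product $(g,g')=\operatorname{tr}[g^*\omega_a^{1/2}g'\omega_b^{1/2}]$. Define
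$$\mathcal T(g)=\omega_a^{-1/2}\operatorname{tr}_Z[\tau_a^{1/2}g\,\tau_b^{1/2}]\,\omega_b^{-1/2}.$$
Then $(g,\mathcal Tg)=\|\tau_a^{1/4}g\tau_b^{1/4}\|_2^2$, so $\mathcal T$ is positive semidefinite for this inner product. It suffices to bound its eigenvalues by $F_{ab}$. We do so by proving $\|\mathcal Tg\|\le F_{ab}\|g\|$ in the operator norm.

Take unit vectors $u,v$ of $R$, and put $u'=\omega_a^{-1/2}u$ and $v'=\omega_b^{-1/2}v$. The operators $\rho=\langle u'|\tau_a|u'\rangle$ and $\sigma=\langle v'|\tau_b|v'\rangle$ on $Z$ have trace one. They are conditional states, so $\rho\in\mathcal Q_a$ and $\sigma\in\mathcal Q_b$. Computing the partial trace in a Fuchs–Caves basis $(z_j)$ for this pair gives
$$|\langle u,\mathcal T(g)v\rangle|=\Big|\sum_j\big\langle\tau_a^{1/2}(u'\otimes z_j),\,g\,\tau_b^{1/2}(v'\otimes z_j)\big\rangle\Big|\le\|g\|\sum_j\sqrt{\rho_{jj}\sigma_{jj}}\le F_{ab}\|g\|.$$
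This proves the lemma. ∎

*Proof of (9).* Consider the entire function
$$\Phi(z)=\sum_a\operatorname{tr}[\tau^z\tau_a^{1-z}\omega_a^z\omega^{-z}],$$
which is bounded on vertical strips. It satisfies $\Phi(0)=1$ and
$$\Phi'(0)=\sum_a\operatorname{tr}\tau_a(\log\tau-\log\tau_a+\log\omega_a-\log\omega)=-\iota.$$

On the line $\operatorname{Re}z=0$, term $a$ has modulus at most $\operatorname{tr}\tau_a$. On the line $\operatorname{Re}z=1/2$, Cauchy–Schwarz gives
$$|\Phi(z)|^2\le\sum_a\|\tau_a^{1-z}\|_2^2\cdot\sum_a\|\omega_a^z\omega^{-z}\tau^z\|_2^2=1.$$
By the three-lines theorem, $|\Phi|\le1$ between these lines.

The map $z\mapsto\tan\pi z$ takes the strip $0<\operatorname{Re}z<1/2$ conformally onto the right half-plane. Hence $U(\tan\pi z)=1-\operatorname{Re}\Phi(z)$ defines a nonnegative harmonic function $U$ on that half-plane. By its Poisson representation, $U(r)/r$ is nonincreasing for real $r>0$. Therefore
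$$1-\operatorname{Re}\Phi(1/4)=U(1)\le\lim_{x\downarrow0}\frac{1-\operatorname{Re}\Phi(x)}{\tan\pi x}=\frac\iota\pi.\tag{10}$$

Put $N=\sum_a\tau_a^{3/4}\omega_a^{1/4}$ and $g_{ab}=\omega_a^{1/4}\omega^{-1/2}\omega_b^{1/4}$. We have $\Phi(1/4)=\operatorname{tr}[\tau^{1/2}\cdot\tau^{-1/4}N\omega^{-1/4}]$, so
$$|\Phi(1/4)|^2\le\operatorname{tr}[\tau^{-1/2}N\omega^{-1/2}N^*]=\sum_{a,b}\operatorname{tr}\big[(\tau_b^{1/2}\tau^{-1/2}\tau_a^{1/2})(\tau_a^{1/4}g_{ab}\tau_b^{1/4})\big].$$
The first factors satisfy $\sum_{a,b}\|\tau_b^{1/2}\tau^{-1/2}\tau_a^{1/2}\|_2^2=1$. Cauchy–Schwarz and Lemma 14 therefore give
$$|\Phi(1/4)|^4\le\sum_{a,b}\|\tau_a^{1/4}g_{ab}\tau_b^{1/4}\|_2^2\le\sum_{a,b}F_{ab}J_{ab}.$$
Combining this with (10) and the inequality $r^4\ge1-4(1-r)$ proves (9). ∎

## Appendix B. Proof of Lemma 13

The argument follows the entropy balance for measurements of Lindblad (1972) and Buscemi et al. (2008).

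For $X\succeq0$, let $s(X)=\operatorname{tr}X\cdot S(X/\operatorname{tr}X)$, with $s(0)=0$. This function is concave and homogeneous, and hence superadditive. Let $(\omega_a)$ be the ensemble, and put $G_o=\sum_bW(o\mid b)M_b$. The operators $G_o^{1/2}XG_o^{1/2}$ and $X^{1/2}G_oX^{1/2}$ have the same spectrum. Therefore
$$S(h\mid R)=S(h)+\sum_as(\omega_a)-s(\omega),$$
$$S(h\mid R'O)=S(h\mid O)+\sum_{a,o}s(\omega_a^{1/2}G_o\omega_a^{1/2})-\sum_os(\omega^{1/2}G_o\omega^{1/2}).$$
By superadditivity, the double sum is at most $\sum_as(\omega_a)$.

It remains to bound $s(\omega)-\sum_os(\omega^{1/2}G_o\omega^{1/2})$. Given $\hat h=b$, prepare a register $\tilde R$ in the state proportional to $\omega^{1/2}M_b\omega^{1/2}$, and independently draw $O$ from $W(\cdot\mid b)$. The quantity in question equals $I(O;\tilde R)$. By data processing, it is at most $I(O;\hat h)$. ∎
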